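# A LOWER BOUND FOR REGULARIZED PARTIAL LIKELIHOOD IN THE PARTIALLY LINEAR COX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially linear Cox model, the treatment coefficients and the nonlinear covariate effect are usually fitted together by maximizing a regularized partial likelihood. This paper determines how accurate that strategy can be. Suppose there are at least two linear covariates, the nonlinear effect is $\alpha$-smooth in $r$ variables, and the least favorable direction is $\beta$-smooth with $\beta<\alpha$. We allow any constraint or penalty on the nonlinear part that uses neither the outcomes nor the linear covariates. If $\alpha+\beta<r$ and the fitted function is bounded and consistent, then under some fixed distribution the error of the coefficients exceeds $(n\log n)^{-(\alpha+\beta)/(\alpha+\beta+r)}$, with probability tending to one along a subsequence. A piecewise polynomial sieve attains this rate up to the logarithm, and is $\sqrt n$-consistent when $\alpha+\beta\ge r$. A cross-fitted estimator attains the information bound as soon as $\alpha>r/2$ and $\alpha+\beta>2r/3$. In particular, the distributional assumptions of Zhong, Mueller and Wang (2022) do not ensure $\sqrt n$-consistency for any bounded and consistent network maximizer, whatever its architecture.

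*Key words and phrases.* Censored data, convex order, neural network, partial likelihood, semiparametric efficiency, undersmoothing.

## 1. Introduction

Neural networks are now widely used to adjust for covariates in survival studies. To keep treatment effects interpretable, they are often placed in the partially linear Cox model (Sasieni (1992)). In this model the hazard given $(Z,X)\in\mathbb R^p\times[0,1]^r$ is

$$\lambda(t\mid Z,X)=\lambda_0(t)\exp\{\theta_0^\top Z+g_0(X)\}.\tag{1}$$

Huang (1999) fitted an additive $g_0$ by splines and obtained an efficient estimator of $\theta_0$. Zhong, Mueller and Wang (2022), henceforth ZMW, fitted $g_0$ by a sparse network. Their Theorem 3.4 asserts efficiency when the minimax rate $\gamma_n$ for $g_0$ satisfies $n\gamma_n^4\to0$ and the subdensity of the uncensored data has $k>1$ derivatives. For a Hölder class of order $\alpha$, the rate condition reads $\alpha>r/2$.

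Their proof uses the score equation in the least favorable direction. Yan, Chen and Yao (2025) pointed out that a fitted network need not solve this equation, and they developed a penalized overparameterized alternative. This suggests a general question: can a different architecture, network size or penalty deliver the conclusion of ZMW under their assumptions?

Partially linear regression gives reason for optimism. Smoothing biases the linear coefficient (Rice (1986)), but undersmoothed series least squares is $\sqrt n$-consistent when $\alpha+\beta>r/2$, where $\beta$ is the smoothness of $\mathbb E(Z\mid X)$ (Donald and Newey (1994)). In nonlinear models, however, fitting many parameters creates a second bias (Neyman and Scott (1948), Cattaneo, Jansson and Ma (2019)). For Cox regression, see Coolen et al. (2017) and Ye, Zhang and Zhou (2022). These analyses treat particular estimators. They leave room for a nonlinear regularizer that avoids both biases or makes them cancel.

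Lower bounds over whole families of regularizers are known in high-dimensional linear regression, for separable penalties (Zhang, Wainwright and Jordan (2017)) and for convex penalties (Celentano and Montanari (2022)). Closer to our problem, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) found sharp rates for partially linear regression with black-box learners. Their bounds hold for all estimators, but concern a worst-case learner class. They do not limit likelihood methods in a fixed Hölder model where efficient estimation is possible.

We answer the question in the negative for bounded, consistent fits. For $p\ge2$ and $\beta<\alpha$, the best rate exponent available to regularized partial likelihood is

$$\min\Big\{\frac12,\ \frac{\alpha+\beta}{\alpha+\beta+r}\Big\}.$$

The lower bound needs no convexity, separability or entropy condition on the regularizer, and no convergence rate for the fitted function. It therefore covers every degree of undersmoothing that preserves consistency.

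The proof uses two binary treatments. The first is randomized and effective, while the second is confounded and has no effect. We design the censoring so that, for every regularizer, fitting noise pushes the score of the first treatment in the same direction. An accurate first coefficient therefore certifies that little noise was fitted. A coupling argument then shows that such a fit cannot respond to a weak high-frequency confounder, which biases the second coefficient.

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their scope. Proofs are in Section 5 and the Appendix.

## 2. Methodology

**2.1. Regularized partial likelihood.** We observe $n$ independent copies of $(T,\Delta,Z,X)$. Here $T=\min(U,C)$ and $\Delta=1(U\le C)$, and the survival time $U$ follows (1). For a predictor $\xi(z,x)=\theta^\top z+g(x)$, let

$$L_n(\theta,g)=L_n(\xi)=\frac1n\sum_{i=1}^n\Delta_i\Big[\xi(Z_i,X_i)-\log\sum_{j:T_j\ge T_i}e^{\xi(Z_j,X_j)}\Big].$$

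A *regularizer* is any map $J_n$ from functions on $[0,1]^r$ to $[0,\infty]$ that is not identically infinite. It may depend on $X_1,\dots,X_n$ and on an independent random seed, but on no other data. A *regularized estimator* is any pair with

$$nL_n(\hat\theta,\hat g)-J_n(\hat g)\ \ge\ \sup_{\theta\in\mathbb R^p,\,g}\{nL_n(\theta,g)-J_n(g)\}-1.\tag{2}$$

Maximization over a class $\mathcal G_n$ corresponds to $J_n=0$ on $\mathcal G_n$ and $J_n=\infty$ elsewhere. A penalty on network weights is covered by taking its infimum over the weights that represent $g$. Suprema and near maximizers are assumed to be measurable.

**2.2. Two explicit estimators.** Let $N$ be a power of $2^r$. Write $\mathcal S_N$ for the functions that are polynomials of degree less than $\alpha$ on each of $N$ congruent subcubes of $[0,1]^r$. The *sieve estimator* maximizes $L_n$ over $\theta\in\mathbb R^p$ and $g\in\mathcal S_N$ with $\|g\|_\infty\le D$.

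The second estimator is not of the form (2). It adapts the double cross-fitting of Newey and Robins (2018). Let $\dot L_n(\xi)[u]$ be the derivative of $L_n$ in direction $u$, and let $\langle u,v\rangle_{n,\xi}$ be minus its second derivative. Split the data into three parts of nearly equal size, indicated by subscripts.

On part 1, compute the sieve estimator $\hat\xi=\hat\theta^\top z+\hat g$ with a number of cubes of order $n^{r/(2\alpha+r)}$. On part 2, take $N\asymp n^{3/4}$ and find $\hat f\in z+\mathcal S_N^p$ such that $\langle\hat f,g\rangle_{2,\hat\xi}=0$ for all $g\in\mathcal S_N$. Then form

$$\hat\theta+\hat I^{-1}\dot L_3(\hat\xi)[\hat f],\qquad \hat I=\langle\hat f,z^\top\rangle_{2,\hat\xi}.\tag{3}$$

The *cross-fitted estimator* $\check\theta$ averages (3) over the three cyclic orders of the parts.

## 3. Theoretical results

Let $(h_*,g_*)$ minimize $\mathbb E\{\Delta\|Z-h(T)-g(X)\|^2\}$ over square integrable vector functions. The function $g_*$ is the least favorable direction. The information is $I(\theta_0)=\mathbb E[\Delta\{Z-h_*(T)-g_*(X)\}^{\otimes2}]$.

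Fix $0<\beta<\alpha$ and $M>0$, and write $C^\alpha$ for the Hölder space. Let $\mathcal P(\alpha,\beta)$ consist of the laws in model (1) that satisfy the following conditions.

(C1) $Z$ is bounded, and $X$ has a density bounded away from zero and infinity. Given $(Z,X)$, the times $U$ and $C$ are independent. For some $\tau,\delta>0$, we have $T\le\tau$, $\mathbb P(T=\tau\mid Z,X)\ge\delta$ and $0<\int_0^\tau\lambda_0<\infty$.

(C2) $\mathbb Eg_0(X)=0$ and $\|g_0\|_{C^\alpha}\le M$. The components of $g_*$ lie in $C^\beta$, and $I(\theta_0)$ is nonsingular.

The partial likelihood ignores additive constants, so we measure consistency by

$$d_n(g,g')=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n|g(X_i)-g'(X_i)-c|.$$

**Theorem 3.1.** *Let $p\ge2$, $0<\beta<\alpha$ and $\alpha+\beta<r$. Put $\psi_n=(n\log n)^{-(\alpha+\beta)/(\alpha+\beta+r)}$. For each $D>0$ there is $\kappa>0$ with the following property. For every sequence of regularized estimators, there is a law in $\mathcal P(\alpha,\beta)$, not depending on $n$, under which*

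$$\liminf_{n\to\infty}\ \mathbb P\Big\{\max_i|\hat g(X_i)|\le D,\ \ d_n(\hat g,g_0)\le\kappa,\ \ \|\hat\theta-\theta_0\|\le\psi_n\Big\}=0.\tag{4}$$

*This law has binary treatments, uniform $X$ and a constant baseline hazard. It satisfies* (A2) *and* (B1)–(B3) *of ZMW, with counting measure for $Z$. If $\beta\ge2$ is an integer, it also satisfies their* (B4) *with $k=\beta$.*

Since $\sqrt n\,\psi_n$ grows polynomially, a bounded and consistent fit cannot give $\sqrt n$-consistent coefficients throughout the model. The proof also covers an estimator selected, by any data-driven rule, from a fixed finite number of regularized estimators.

**Corollary 3.2.** *Let $p=2$, $r=7$ and $\alpha=4$. Let $\mathcal G_n$ be nonrandom classes of functions bounded by $D$, with sup-norm metric entropy $o(n)$ at each fixed radius. Let $(\hat\theta,\hat g)$ maximize $L_n$ over $\mathbb R^2\times\mathcal G_n$ in the sense of* (2). *There is a law satisfying the distributional assumptions of Theorem 3.4 of ZMW, including $n\gamma_n^4\to0$, under which either $\hat g$ is inconsistent in $L^2$ modulo constants, or*

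$$\liminf_{n\to\infty}\mathbb P\{\|\hat\theta-\theta_0\|\le(n\log n)^{-6/13}\}=0.$$

By Lemma 5 of Schmidt-Hieber (2020), the entropy condition holds for the classes $\mathcal G(K,s,\boldsymbol p,D)$ of ZMW under their assumption (A1). For these classes, the conclusions of their Theorems 3.1 and 3.4 therefore cannot both hold. ZMW define their estimator with $D=\infty$ and pass to finite $D$ in the proofs. When $D=\infty$, (4) applies only on the event that the fitted values stay bounded.

The next result shows that the exponent in Theorem 3.1 is exact.

**Theorem 3.3.** *Let $p\ge1$, $0<\beta<\alpha$, $D>M$ and $N\asymp n^{r/(\alpha+\beta+r)}$. Under every law in $\mathcal P(\alpha,\beta)$, the sieve estimator satisfies $d_n(\hat g,g_0)\to0$ in probability and*

$$\|\hat\theta-\theta_0\|=O_p\big(n^{-1/2}+n^{-(\alpha+\beta)/(\alpha+\beta+r)}\big).$$

*If $\alpha+\beta>r$, then $\sqrt n(\hat\theta-\theta_0)\to N(0,I(\theta_0)^{-1})$ in distribution.*

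The threshold for regularized partial likelihood is thus $\alpha+\beta\ge r$. When $\beta/r$ is small, this is close to requiring $n\gamma_n^3\to0$. Other estimators can cross the threshold.

**Theorem 3.4.** *Let $p\ge1$, $0<\beta<\alpha$, $D>M$, $\alpha>r/2$ and $\alpha+\beta>2r/3$. Under every law in $\mathcal P(\alpha,\beta)$, $\sqrt n(\check\theta-\theta_0)\to N(0,I(\theta_0)^{-1})$ in distribution.*

In particular, $\check\theta$ attains the information bound under the law of Corollary 3.2.

## 4. Discussion

When $p\ge2$, $\alpha>r/2$ and $2r/3<\alpha+\beta<r$, efficient estimation is possible, but no regularizer with a bounded and consistent fit achieves it. Coordinates on which nothing depends can be appended to $X$ without changing the proof. The lower bound therefore extends to composite classes that contain a Hölder ball in $r$ of their variables.

Several cases remain open. The proof needs two linear covariates and a specially designed censoring law. It does not cover $p=1$, penalties that involve $\theta$ or the outcomes, or training that stops far from a global maximum. We also do not know whether the logarithm in $\psi_n$ can be removed.

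## 5. Proofs of theorems

**5.1. Notation.** Put $a=\alpha/r$ and $b=\beta/r$. The letters $c,C$ denote positive constants that may change from line to line. A statement holds *with high probability* if it holds outside an event of probability $o(1)$. For functions, $\|\cdot\|$ and $\|\cdot\|_n$ are the $L^2$ norms under $\mathbb P$ and the empirical measure $\mathbb P_n$.

**5.2. Proof of Theorem 3.1.** We take $p=2$. For $p>2$, append independent fair coins with coefficient zero; this only changes constants in Step 1. The constants $c,C$ below do not depend on $\kappa$ or on the functions $q^\circ,\pi^\circ$ introduced shortly.

*A family of laws.* Let $\lambda=10^{-3}$, $\tau=3$ and $\chi_0\equiv1$. Fix a smooth nonincreasing $\chi_1$ equal to $1$ on $[0,1]$ and to $\lambda$ on $[1+\lambda,3]$. For $z\in\{0,1\}$, put $y_z(t)=\frac12e^{-5\lambda t}\chi_z(t)$.

Given $q:[0,1]^r\to[0.9,1.1]$ and $\pi:[0,1]^r\to[1/4,3/4]$, define $P_{q,\pi}$ as follows. The covariate $X$ is uniform. Given $X$, the treatments $Z_1,Z_2$ are independent Bernoulli variables with means $1/2$ and $\pi(X)$. The hazard of $U$ is $\lambda4^{Z_1}/q(X)$. The censoring time $C\in[0,3]$ is conditionally independent of $U$, with

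$$\mathbb P(C\ge t\mid Z,X)=q(X)y_{Z_1}(t)\exp\{\lambda4^{Z_1}t/q(X)\},\qquad 0<t\le3.$$

This function is nonincreasing because $4/0.9<5$. The remaining mass is at zero. Thus $\theta_0=(\log4,0)^\top$, $g_0=-\log q+\mathbb E\log q(X)$, and $\mathbb P(T\ge t\mid Z,X)=q(X)y_{Z_1}(t)$ for $t>0$.

Let $\mu_q$ be the law of $W=(Z_1,T,\Delta)$ given $q(X)=q$. In arm $Z_1=z$, failures have density $\lambda4^zy_z$. Censored times have density $-qy_z'-\lambda4^zy_z$, an atom $1-q/2$ at $0$, and an atom $qy_z(3)$ at $3$. Since $-y_z'\ge5\lambda y_z$,

$$\mu_q\text{ does not depend on }q\text{ on }\{\Delta=1\},\qquad |d\mu_q/d\mu_{q'}-1|\le C|q-q'|.\tag{5}$$

The subdensity of failures is $\frac12\lambda4^{z_1}y_{z_1}(t)\pi(x)^{z_2}\{1-\pi(x)\}^{1-z_2}$. Hence $g_*=(0,\pi)^\top$ up to a constant, and $I(\theta_0)$ is diagonal and positive. The assumptions listed in the theorem follow whenever $\|q-1\|_{C^\alpha}$ is small and $\pi$ is a $C^\beta$ limit of smooth functions.

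Define $s_z=4^zy_z/2$, $s=s_0+s_1$, $\bar z=s_1/s$ and $\bar H=\lambda\int_0^3s$, and put

$$H=\lambda4^{Z_1}T,\qquad R=\lambda4^{Z_1}\int_0^T\{Z_1-\bar z(t)\}\,dt,\qquad\omega=\Delta H+1-\Delta.$$

Then $|R|\le H\le\omega\le1$. Under $\mu_q$,

$$\mathbb E\Delta=\bar H,\qquad\mathbb EH=q\bar H,\qquad\mathbb ER=0.\tag{6}$$

*Reduction to one scale.* Let $\mathcal E_n(\kappa)$ be the event in (4). We prove the following claim. For smooth $q^\circ,\pi^\circ$ with values in the interiors of their ranges, there are smooth $q_n,\pi_n$ such that

$$\|q_n-q^\circ\|_{C^\alpha}+\|\pi_n-\pi^\circ\|_{C^\beta}\to0,\qquad P_{q_n,\pi_n}\{\mathcal E_n(2\kappa)\}\to0.\tag{7}$$

The theorem follows by superposing scales, in the manner of Ritov and Bickel (1990). Start from the pair $(1,1/2)$, with $n_0=1$ and a small $\varepsilon>0$. Given the $j$th pair, use (7) to choose $n_{j+1}>n_j$ and a new pair within $\varepsilon2^{-j}/n_j$ of it, under which $\mathcal E_{n_{j+1}}(2\kappa)$ has probability at most $1/(j+1)$. The pairs converge in $C^\alpha\times C^\beta$. By (5), the laws of $n_j$ observations under the $j$th pair and under the limit differ by $O(2^{-j})$ in total variation. The functions $g_0$ converge uniformly. Hence $\mathcal E_{n_j}(\kappa)$ has vanishing probability under the limit.

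To prove (7), we perturb both functions with common random signs, as in Robins et al. (2009). Divide $[0,1]^r$ into $m\asymp n\psi_n(\log n)^{3/4}$ congruent cubes $Q$. Put

$$\nu=n/m,\qquad\rho_1=m^{-a}/\log\log n,\qquad\rho_2=m^{-b}/\log\log n.$$

We have $m^{-a-b}\asymp\psi_n(\log n)^{(a+b)/4}$, $b<a$ and $a+b<1$. It follows that

$$\begin{gathered}\sqrt{n\log n}+n\rho_1^2=o(n\psi_n),\qquad\nu\rho_1^2\log n\to0,\qquad\nu\psi_n\sqrt{\log n}\to0,\\ \nu=o(n\rho_1),\qquad\nu\log n=o(m),\qquad\psi_n\log\log n=o(\rho_1\rho_2).\end{gathered}\tag{8}$$

On each cube, let $\phi$ be a rescaled copy of one nonzero smooth bump, with values in $[0,1]$ and support in the interior. Draw independent fair signs $\sigma_Q$ and an independent $\varsigma$ uniform on $[-1,1]$. On $Q$, set

$$q=q^\circ(1-\rho_1\sigma_Q\phi),\qquad\pi=\pi^\circ+\varsigma\rho_2\sigma_Q\phi.$$

The first part of (7) holds for every draw. It suffices to show that $\mathcal E_n(2\kappa)$ has probability $o(1)$ under the joint law of $(\sigma,\varsigma)$ and the data. This prior does not depend on the estimator, so a union bound handles finitely many estimators at once.

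From now on, condition on the $X_i$ and the seed. We may assume that every cube contains at most $2\nu$ points and that $\sum_i\phi_i^2\ge cn$. A subscript $i$ on a function denotes its value at $X_i$. In sums over $i$, $Q$ is the cube containing $X_i$. We now write $W=(W_1,\dots,W_n)$.

*Step 1: accurate coefficients force a small score.* Identify $g$ with $v=(g(X_i))_{i\le n}$, and let $J(v)$ be the infimum of $J_n$ over functions with these values. Put $F(\theta,v)=nL_n(\theta,v)-J(v)$, with supremum $F^*$. Let

$$\mathcal V=\{v\in[-D,D]^n:\ d_n(v,-\log q^\circ)\le3\kappa,\ J(v)<\infty\}.$$

On $\mathcal E_n(2\kappa)$, the fitted vector $\hat v$ lies in $\mathcal V$ for large $n$. We may thus assume that $\mathcal V$ is nonempty. Let $\tilde v$ maximize $F(\theta_0,\cdot)$ over $\mathcal V$ to within $1$. The second entry of $\theta_0$ is zero, so $\tilde v$ can be taken to depend on $W$ only. Define

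$$G=(G_1,G_2)^\top=\nabla_\theta F(\theta_0,\tilde v).$$

The Hessian of $F$ in $\theta$ has norm at most $n$. Hence $F+\|\nabla_\theta F\|^2/(2n)\le F^*$ everywhere. In particular, the gradient at $(\hat\theta,\hat v)$ has norm at most $\sqrt{2n}$. On $\mathcal E_n(2\kappa)$,

$$F(\theta_0,\tilde v)\ge F(\theta_0,\hat v)-1\ge F^*-2-\sqrt{2n}\,\psi_n-n\psi_n^2/2.$$

Therefore $\|G\|\le C_0n\psi_n$ on this event, for a constant $C_0$. Let $\mathcal B=\{|G_1|\le C_0n\psi_n\}$.

*Step 2: a convex surrogate.* Put $w_i=e^{\tilde v_i+\tilde k}$, where $\tilde k$ solves $\sum_iw_iH_i=n\bar H$. By (6), $|\tilde k|\le D+1$ with high probability; otherwise set $\tilde k=0$. Let

$$S_z(t)=\frac1n\sum_iw_i4^z1(Z_{1i}=z,\,T_i\ge t),\qquad S=S_0+S_1,\qquad\Gamma=\max_z\sup_{0<t\le3}t|S_z(t)-s_z(t)|.$$

Since $\tilde v\in\mathcal V$ and $n^{-1}\sum_iH_i/q_i^\circ\to\bar H$, we have $n^{-1}\sum_i|w_i-1/q_i^\circ|\le C\kappa$ with high probability. The uniform law of large numbers then gives $|S_z-s_z|\le C\kappa$ on $(0,3]$. For small $\kappa$, $S$ is bounded away from zero.

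By (5), the pairs $(\Delta_i,\Delta_iW_i)$ are i.i.d., and failure times have subdensity $\lambda s$. Their empirical subdistribution function has uniform error $O_p(n^{-1/2})$. Thus $\Lambda_n(t)=n^{-1}\sum_i\Delta_i1(T_i\le t)/s(T_i)$ equals $\lambda t+O_p(n^{-1/2})$ uniformly. For the same reason,

$$\sum_i\Delta_i\max_z|S_z-s_z|^2(T_i)\le\sum_i\Delta_i\min(C\kappa,\Gamma/T_i)^2\le Cn\kappa\Gamma+O_p(\sqrt n).\tag{9}$$

Write

$$G_1=\sum_i\Delta_i\{Z_{1i}-\bar z(T_i)\}-\sum_i\Delta_i\frac{S_1-\bar zS}{S}(T_i).$$

The first sum is $O_p(\sqrt n)$. In the second, replace the denominator by $s$, using (9). Exchanging the order of summation gives $\sum_jw_j4^{Z_{1j}}\int_0^{T_j}(Z_{1j}-\bar z)\,d\Lambda_n$. Hence

$$G_1=-\sum_iw_iR_i+O(n\kappa\Gamma)+O_p(\sqrt n).\tag{10}$$

For $h\in\mathbb R^n$, define

$$\Psi(v,k;h)=\sum_i\{\Delta_i(v_i+k)-h_ie^{v_i+k}\}-J(v),\qquad\Phi(\Delta,h)=\sup_{v\in\mathcal V,\ |k|\le D+1}\Psi(v,k;h).$$

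Let $S^{v,k}$ be $S$ computed with weights $e^{v_i+k}$, and let $\varphi(x)=x-1-\log x\ge0$. The same exchange of sums gives, uniformly in $(v,k)$,

$$F(\theta_0,v)=F_0+\Psi(v,k;H)+\sum_i\Delta_i\varphi\{S^{v,k}(T_i)/s(T_i)\}+O_p(\sqrt n),$$

where $F_0$ does not depend on $(v,k)$. The sum of $\varphi$ terms is always nonnegative, and (9) bounds it at $(\tilde v,\tilde k)$. Therefore $\Psi(\tilde v,\tilde k;H)\ge\Phi(\Delta,H)-Cn\kappa\Gamma-O_p(\sqrt n)$. Simultaneously for all $h$, we obtain

$$\sum_iw_i(H_i-h_i)\le\Phi(\Delta,h)-\Phi(\Delta,H)+Cn\kappa\Gamma+O_p(\sqrt n).\tag{11}$$

The remainder depends only on $W$.

*Step 3: the first score controls overfitting.* Given $\sigma$, the $W_i$ are independent with laws $\mu_{q_i}$. Let $\zeta_i$ be functions of $(W_i,\sigma)$ with $\mathbb E(\zeta_i\mid\sigma)=0$ and $|\zeta_i|\le\omega_i$.

As a function of one pair $(\Delta_i,h_i)$, $\Phi$ has the form required in Lemma 1, with $D'=2D+1$. Take $\epsilon$ from that lemma and apply it one subject at a time. This gives

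$$\mathbb E\{\Phi(\Delta,H-\epsilon R\mp\epsilon^2\zeta)\mid\sigma\}\le\mathbb E\{\Phi(\Delta,H)\mid\sigma\}.$$

Changing one $W_i$ changes either value of $\Phi$ by at most $C$. The bounded differences inequality, (10) and (11) now yield

$$\Big|\sum_iw_i\zeta_i\Big|\le C\big(|G_1|+n\kappa\Gamma+\sqrt{n\log n}\big).\tag{12}$$

Apart from one event of probability $o(1)$ common to all $\zeta$, this fails with probability at most $n^{-3}$.

Apply (12) to a fixed multiple of

$$t\{4^z1(Z_{1i}=z,\,T_i\ge t)-s_z(t)H_i/\bar H\},\qquad z\in\{0,1\},\quad t\in\{1/n,2/n,\dots,3\}.$$

These variables are centered given $\sigma$ and bounded by $CH_i$. Their $w$-weighted sum is $nt\{S_z(t)-s_z(t)\}$. Monotonicity fills in the grid, so $n\Gamma$ is bounded by the right side of (12). Now fix $\kappa$ small enough to absorb the term $n\kappa\Gamma$. For any given $\zeta$ as above, with high probability on $\mathcal B$,

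$$n\Gamma+\Big|\sum_iw_iR_i\Big|+\Big|\sum_iw_i\zeta_i\Big|\le Cn\psi_n.\tag{13}$$

*Step 4: the fit misses the signs.* Put $\bar\sigma_Q=\mathbb E(\sigma_Q\mid W)$ and

$$A_Q=\sum_{i:X_i\in Q}\phi_i(\Delta_i-w_iH_i),\qquad\Xi=\sum_Q\sigma_QA_Q,\qquad\bar\Xi=\sum_Q\bar\sigma_QA_Q=\mathbb E(\Xi\mid W).$$

We show that, with high probability on $\mathcal B\cap\{|\Xi|\le n\rho_1\}$,

$$\bar\Xi\ge cn\rho_1.\tag{14}$$

By (5), the log likelihood ratio for $\sigma_Q$ is a sum of at most $2\nu$ terms of size $O(\rho_1)$. Given $\sigma_Q$, these terms are independent with means $O(\rho_1^2)$. Hoeffding's inequality gives $|\bar\sigma_Q|\le\ell_n:=C\rho_1\sqrt{\nu\log n}$, except with probability $n^{-4}$. Let $\check\sigma_Q$ be $\bar\sigma_Q$ clipped to $[-\ell_n,\ell_n]$, and put

$$x_i=\frac{\check\sigma_Q\phi_iH_i}{\omega_i\ell_n\sqrt{2\nu}}.$$

On each cube, $\sum x_i^2\le1$.

Let $\mathcal F$ be generated by $(\Delta_i,\Delta_iW_i)_{i\le n}$. By (5), it is independent of $\sigma$. The data in different cubes are independent given $\mathcal F$. Apply Lemma 2 in each cube, conditionally on $\mathcal F$. This produces signs $\eta_i$ that are independent and fair given $\mathcal F$ and satisfy

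$$\mathbb E(\eta_i\mid W)=\{x_i-\mathbb E(x_i\mid\mathcal F)\}/4.$$

Given $\mathcal F$, draw a copy $(\sigma',W')$ of $(\sigma,W)$, independently of $(\sigma,W,\eta)$. Then $\Delta'=\Delta$, $\omega'=\omega$, and $\eta$ is independent of $(\sigma',W')$. Set

$$h_i=H_i'-\epsilon R_i'-\epsilon^2\omega_i\eta_i.$$

Lemma 1, applied conditionally on $\sigma'$, gives $\mathbb E\Phi(\Delta,h)\le\mathbb E\Phi(\Delta,H)$.

Both variables have variance $O(n)$. Indeed, the Efron–Stein inequality bounds their conditional variances given $\sigma'$ or $\sigma$ by $Cn$. By (5), flipping one cube's sign changes the conditional mean by $O(\nu\rho_1)$. The conditional means therefore have variance $O(m\nu^2\rho_1^2)=o(n)$. Consequently, $\mathbb E\{\Phi(\Delta,h)\mid W\}-\Phi(\Delta,H)\le O_p(\sqrt n)$.

Put $V_i=H_i-\epsilon R_i$. Average (11) over $h$ given $W$, and use (13). With high probability on $\mathcal B$,

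$$\sum_iw_i\{V_i-\mathbb E(V_i\mid\mathcal F)\}+\frac{\epsilon^2}4\sum_iw_i\omega_i\{x_i-\mathbb E(x_i\mid\mathcal F)\}\le Cn\psi_n.\tag{15}$$

The variable $V_i-\mathbb E(V_i\mid\mathcal F)$ is a bounded function of $W_i$ that vanishes when $\Delta_i=1$. By (6), its mean given $\sigma$ is $-\rho_1\sigma_Q\phi_iq_i^\circ\bar H$. Adding $\rho_1\sigma_Q\phi_iH_iq_i^\circ/q_i$ centers it, so (13) applies. Since $q_i^\circ/q_i=1+O(\rho_1)$, the first sum in (15) equals

$$-\rho_1\sum_i\sigma_Q\phi_iw_iH_i+O(n\psi_n)=\rho_1\Xi+O(n\psi_n).$$

The last equality uses $\rho_1\sum_i\sigma_Q\phi_i\Delta_i=O_p(\rho_1\nu\sqrt m)=o_p(\sqrt n)$.

If also $|\Xi|\le n\rho_1$, then (8) and (15) give

$$\sum_iw_i\phi_i\{\bar\sigma_QH_i-\mathbb E(\bar\sigma_QH_i\mid\mathcal F)\}\le C\ell_n\sqrt\nu\,n\psi_n=o(n\rho_1).$$

We removed the clipping here, using $\mathbb E|\check\sigma_Q-\bar\sigma_Q|\le n^{-4}$. By (5) and (6),

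$$\mathbb E(\bar\sigma_QH_i\mid\mathcal F)=\mathbb E(\sigma_QH_i\mid\mathcal F)=-(1-\Delta_i)\rho_1\phi_iq_i^\circ\frac{\bar H}{1-\bar H}.$$

Now $w_i\ge e^{-D'}$, and $\sum_i(1-\Delta_i)\phi_i^2\ge cn$ with high probability. Hence $\sum_i\bar\sigma_Q\phi_iw_iH_i\le-cn\rho_1$.

Finally, the $\bar\sigma_Q$ are independent and centered given $\mathcal F$. Thus $\sum_i\bar\sigma_Q\phi_i\Delta_i=O_p(\ell_n\nu\sqrt m)=o_p(n\rho_1)$. This proves (14).

*Step 5: the second score is large.* Let $\iota_n=1/\log\log n$. Given $W$, the variable $\Xi$ has mean $\bar\Xi$ and is a sum of independent terms bounded by $C\nu$. Write its conditional standard deviation as $n\rho_1y$.

Suppose (14) holds. Chebyshev's inequality and the Berry–Esseen theorem bound the conditional probability of $|\Xi|\le\iota_nn\rho_1$ by

$$C\min\Big\{y^2,\ \frac{\iota_n+\nu/(n\rho_1)}{y}\Big\},$$

which is $o(1)$ uniformly in $y$. Together with Step 4, this gives

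$$\mathbb P(\mathcal B,\ |\Xi|\le\iota_nn\rho_1)\to0.\tag{16}$$

Write $G_2=\sum_iZ_{2i}\hat M_i$, where

$$\hat M_i=\Delta_i-w_i4^{Z_{1i}}\hat\Lambda(T_i),\qquad\hat\Lambda(t)=\frac1n\sum_j\frac{\Delta_j1(T_j\le t)}{S(T_j)}.$$

The $\hat M_i$ are functions of $W$. By (13), with high probability on $\mathcal B$,

$$\sup_t|\hat\Lambda(t)-\lambda t|\le\frac Cn\sum_j\Delta_j\min(1,\Gamma/T_j)+O_p(n^{-1/2})\le C\psi_n\log n.$$

Given $(W,\sigma,\varsigma)$, the $Z_{2i}$ are independent with means $\pi_i$. Hence, on $\mathcal B$,

$$G_2=\sum_i\pi_i^\circ\hat M_i+\varsigma\rho_2\Xi+O(n\rho_2\psi_n\log n)+O_p(\sqrt n).$$

By Step 1, $\mathcal E_n(2\kappa)$ forces $|\sum_i\pi_i^\circ\hat M_i+\varsigma\rho_2\Xi|\le Cn\psi_n$ with high probability. But $\varsigma$ is uniform and independent of $(W,\sigma)$. When $|\Xi|>\iota_nn\rho_1$, this inequality has conditional probability at most $C\psi_n/(\iota_n\rho_1\rho_2)$, which tends to zero by (8). With (16), this proves (7). ∎

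**5.3. Proof of Corollary 3.2.** Apply Theorem 3.1 with $\beta=2$. Here $\gamma_n=n^{-4/15}$, so $n\gamma_n^4\to0$. Hoeffding's inequality and a union bound over a sup-norm net show that $\mathbb P_n|g-g_0-c|$ converges to its expectation uniformly over $g\in\mathcal G_n$ and bounded $c$. Consistency in $L^2$ modulo constants therefore implies $d_n(\hat g,g_0)\to0$ in probability. Now use (4). ∎

**5.4. Proof of Theorem 3.3.** The localization follows the usual concavity argument for spline likelihoods; see Huang et al. (2000). Let $\xi_0$ be the true predictor and put

$$\mathcal U_N=\{\theta^\top z+g:\theta\in\mathbb R^p,\ g\in\mathcal S_N\},\qquad\langle u,v\rangle=\mathbb E\{\Delta\operatorname{Cov}(u,v\mid T,\Delta=1)\}.$$

All forms and derivatives ignore constants, so norms of directions below are taken after centering. The function $f_*=z-g_*$ is orthogonal in this form to every function of $x$, and $\langle f_*,z^\top\rangle=I(\theta_0)$. Let $f_N$ be its sieve version from Lemma 3(iv).

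Choose $\bar g\in\mathcal S_N$ with $\|\bar g-g_0\|_\infty\le CN^{-a}$. Put $\bar\xi=\theta_0^\top z+\bar g$ and $\delta_n=\sqrt{N/n}+N^{-a}$. By Lemma 3,

$$|\dot L_n(\bar\xi)[u]|\le O_p(\delta_n)\|u\|\quad\text{uniformly in }u\in\mathcal U_N.$$

Consider the feasible $\xi$ with $L_n(\xi)\ge L_n(\bar\xi)$. By Lemma 3(i), those with $\|\theta-\theta_0\|\le1$ satisfy $\|\theta-\theta_0\|+\|\xi-\bar\xi\|=O_p(\delta_n)$. This set of $\xi$ is convex, so with high probability it contains no other points. The maximizer therefore exists and $\|\hat\xi-\bar\xi\|=O_p(\delta_n)$. In particular, $d_n(\hat g,g_0)\to0$.

The function $f_N$ is bounded and $D>M$. Thus $\bar\xi\pm cf_{N,j}$ is feasible for each component $j$ and a small $c$. Optimality and concavity give

$$c|\dot L_n(\hat\xi)[f_{N,j}]|\le\dot L_n(\hat\xi)[\hat\xi-\bar\xi]\le\dot L_n(\bar\xi)[\hat\xi-\bar\xi]=O_p(\delta_n^2).$$

On the other hand, Lemma 3(ii)–(iv) gives

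$$\dot L_n(\hat\xi)[f_N]=\dot L_n(\xi_0)[f_*]-\langle f_N,\hat\xi-\xi_0\rangle+O_p(\delta_n^2)+o_p(n^{-1/2}).$$

By orthogonality,

$$\langle f_N,\hat\xi-\xi_0\rangle=\langle f_N,z^\top\rangle(\hat\theta-\theta_0)+\langle f_N-f_*,\bar g-g_0\rangle.$$

The last term is $O(N^{-a-b})$. Since $b<a$, we conclude that

$$\{I(\theta_0)+o(1)\}(\hat\theta-\theta_0)=\dot L_n(\xi_0)[f_*]+O_p(N/n+N^{-a-b})+o_p(n^{-1/2}).$$

The martingale central limit theorem gives $\sqrt n\,\dot L_n(\xi_0)[f_*]\to N(0,I(\theta_0))$, as in Andersen and Gill (1982). Substituting the value of $N$ proves the theorem. ∎

**5.5. Proof of Theorem 3.4.** By Section 5.4, the pilot satisfies $\|\hat\xi-\xi_0\|=O_p(\gamma_n)$, where $\gamma_n=n^{-a/(2a+1)}=o(n^{-1/4})$. Now let $f_N$, $\bar g$ and $\bar\xi$ refer to $N\asymp n^{3/4}$. Uniformly in $g\in\mathcal S_N$, Lemma 3 gives

$$\langle\hat f-f_N,g\rangle_{2,\hat\xi}=-\langle f_N,g\rangle_{2,\hat\xi}=O_p(\sqrt{N/n}+\gamma_n)\|g\|.$$

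Hence $\|\hat f-f_N\|=O_p(n^{-1/8})$ and $\hat I\to I(\theta_0)$ in probability.

The centered $\hat f$ is also bounded with high probability. Its defining equations on part 2 are

$$\mathbb P_n\Big[g(X)e^{\hat\xi}\int_0^T\{\hat f-\bar f(t)\}\,d\hat\Lambda(t)\Big]=0,\qquad g\in\mathcal S_N.$$

Here $\hat\Lambda$ is the Breslow estimator at $\hat\xi$, and $\bar f(t)$ is the weighted risk set mean, which is bounded by $C\|\hat f\|_n\le C$. So $z-\hat f$ is a cubewise least squares fit to bounded responses, with weights between $c1(T=\tau)$ and $C$. By Lemma 3(i), its squared $L^2$ norm on each cube is $O(1/N)$. A polynomial of fixed degree with this property is bounded on the cube.

Put $u=\hat\xi-\bar\xi$. The partitions are nested, so $u\in\mathcal U_N$. It is independent of part 2, has norm $O_p(\gamma_n)$, and satisfies $\langle\hat f,u\rangle_{2,\hat\xi}=\hat I(\hat\theta-\theta_0)$. Apply Lemma 3(ii), and then Lemma 3(iii) separately to $f_N$ and $\hat f-f_N$. This gives

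$$\langle\hat f,u\rangle=\hat I(\hat\theta-\theta_0)+O_p(\gamma_n^2+\gamma_nn^{-1/4}).$$

Moreover,

$$\langle\hat f,\bar\xi-\xi_0\rangle=\langle\hat f-f_*,\bar g-g_0\rangle=O_p\{(n^{-1/8}+N^{-b})N^{-a}\}.$$

Both remainders are $o_p(n^{-1/2})$ because $a>1/2$ and $a+b>2/3$. Part 3 is independent of $(\hat\xi,\hat f)$, so Lemma 3 also gives

$$\dot L_3(\hat\xi)[\hat f]=\dot L_3(\xi_0)[f_*]-\langle\hat f,\hat\xi-\xi_0\rangle+o_p(n^{-1/2}).$$

Thus (3) equals $\theta_0+I(\theta_0)^{-1}\dot L_3(\xi_0)[f_*]+o_p(n^{-1/2})$. Averaging the three independent scores completes the proof. ∎

## Appendix: Key lemmas

**Lemma 1.** *For every $D'>0$ there is $\epsilon>0$ such that the following holds. Let*

$$f(\delta,h)=\sup_{|v|\le D'}\{\delta v-he^v-j(v)\},\qquad\delta\in\{0,1\},\quad h\in\mathbb R,$$

*where $j$ is bounded below and not identically infinite. Let $W\sim\mu_q$ with $q\in[0.9,1.1]$. Let $\zeta$ be any random variable with $\mathbb E\zeta=0$ and $|\zeta|\le\omega$. Then*

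$$\mathbb Ef(\Delta,H-\epsilon R-\epsilon^2\zeta)\le\mathbb Ef(\Delta,H).$$

*Proof.* We first record three properties of the design. On $[0,1]$ we have $\bar z=4/5$. So for $T\le1$, $R=4\lambda T/5$ in arm 1 and $R=-4\lambda T/5$ in arm 0. Also, $R$ increases with $T$ in arm 1 and decreases in arm 0. If $H>3\lambda$, then $Z_1=1$ and $T>3/4$. Hence

$$H>3\lambda\quad\Longrightarrow\quad R\ge3\lambda/5.\tag{17}$$

Next, let $K(y)=\int_0^{y\wedge3}(t\wedge1)\,dt$ for $y\ge0$. Integrating against the failure densities, with $R\le12\lambda$ and $\int_1^3y_1\le3\lambda/2$, gives

$$\mathbb E(R;\Delta=1,H<\lambda y)\le\frac{\lambda^2}5\Big\{2\min(y/4,1)^2+180\lambda\,1(y>4)-e^{-15\lambda}K(y)\Big\}.$$

Checking the ranges $y\le1$, $1\le y\le3$ and $y\ge3$ shows that $2\min(y/4,1)^2\le4K(y)/5$. Since $K(y)=5/2$ for $y>4$, the braces are at most $-K(y)/10$. Therefore

$$\mathbb E(R;\Delta=1,H<u)\le-cu^2,\qquad0\le u\le1.\tag{18}$$

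Finally, on $(0,1)$ the censoring density is $\lambda y_0(5q-4)$ in arm 1 and $\lambda y_0(5q-1)$ in arm 0. For $u\le3.5\lambda$, every time satisfying $H<u$ in arm 1 is less than $1$ and also satisfies $H<u$ in arm 0. At these times the two values of $R$ are opposite. Thus

$$\mathbb E(R;\Delta=0,\ 0<T<3,\ H<u)\le0,\qquad u\le3.5\lambda.\tag{19}$$

Replace $j$ by its lower semicontinuous envelope, which leaves $f$ unchanged. Let $w_\delta(h)=e^v$, where $v$ is the largest maximizer at $(\delta,h)$. Adding the optimality inequalities at two points gives

$$(\delta-\delta')(v-v')\ge(h-h')(e^v-e^{v'}).$$

It follows that each $w_\delta$ is nonincreasing, and that $w_1(h)\ge w_0(h')$ whenever $h<h'+e^{-D'}$.

Put $B=\epsilon R+\epsilon^2\zeta$, with $\epsilon<\min(\lambda,e^{-D'})/4$. Then $\mathbb EB=0$ and $|B|\le2\epsilon\omega$. We have $f(\Delta,H-B)-f(\Delta,H)\le Bw_\Delta(H-B)$. It therefore suffices to prove $\mathbb E(B;A)\le0$ for every level set $A=\{w_\Delta(H-B)>x\}$.

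By the monotonicity just shown, there are $u_0,u_1\in[-\infty,\infty]$ with $u_1\ge u_0+e^{-D'}$ and

$$\{H-B<u_\Delta\}\subset A\subset\{H-B\le u_\Delta\}.$$

If $u_0\ge3.5\lambda$, then $H>3\lambda$ on $A^c$. By (17), $B>0$ there, so $\mathbb E(B;A)=-\mathbb E(B;A^c)\le0$.

Now suppose $u_0<3.5\lambda$, and put $u=(u_1\vee0)\wedge1$. On $\{\Delta=1\}$, $H$ has a bounded density and $|B|\le2\epsilon H$. The events $A\cap\{\Delta=1\}$ and $\{\Delta=1,H<u\}$ thus have probability $O(u)$ and differ by an event of probability $O(\epsilon u)$. On both, $H\le2u$. By (18),

$$\mathbb E(B;A,\Delta=1)\le-c\epsilon u^2+C\epsilon^2u^2.$$

If $u_0<-2\epsilon$, then $A$ contains no censored outcome, and we are done for small $\epsilon$. Otherwise $u\ge e^{-D'}/2$. The atoms of $\mu_q$ that can meet $A$ are at $T=0$ and at $(Z_1,T)=(0,3)$, where $R\le0$. The remaining censored outcomes in $A$ have a bounded density. Hence (19) gives $\mathbb E(B;A,\Delta=0)\le C\epsilon^2$. The total is negative once $\epsilon$ is small in terms of $D'$. ∎

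**Lemma 2.** *Let $x$ be a random vector in $\mathbb R^d$ with $\|x\|\le1$. There is a vector $\eta$, uniform on $\{-1,1\}^d$, such that $\mathbb E(\eta\mid x)=(x-\mathbb Ex)/4$.*

*Proof.* We use the classical imaginary Riesz product $\Pi(x,e)=\operatorname{Im}\prod_j(1+\mathrm ix_je_j)$, for $e\in\{-1,1\}^d$. It satisfies $|\Pi|\le\exp(1/2)<2$. Under the uniform law of $e$, $\Pi$ has mean zero and $e_j\Pi$ has mean $x_j$. Set

$$\mathbb P(\eta=e\mid x)=2^{-d}\big[1+\{\Pi(x,e)-\mathbb E\Pi(x,e)\}/4\big].$$

This is a probability distribution with the stated marginal law and conditional mean. ∎

**Lemma 3.** *Assume* (C1), (C2) *and $N\log N=o(n)$. Let $\xi,\xi'$ range over a fixed sup-norm ball.*

(i) *We have $\langle u,u\rangle\asymp\operatorname{Var}(u)$ for all $u\in L^2$. For $u=\theta^\top z+g$, we have $\|\theta\|^2\le C\operatorname{Var}(u)$. With high probability, uniformly on $\mathcal U_N$,*

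$$\|u\|_n^2\asymp\mathbb P_n\{1(T=\tau)u^2\}\asymp\|u\|^2,\qquad\langle u,u\rangle_{n,\xi}\asymp\operatorname{Var}(u).$$

(ii) *With high probability, for all $u,v$, we have $|\langle u,v\rangle_{n,\xi}|\le C\|u\|_n\|v\|_n$ and*

$$|\langle u,v\rangle_{n,\xi}-\langle u,v\rangle_{n,\xi'}|\le C\|u\|_\infty\|v\|_n\min_c\|\xi-\xi'-c\|_n.$$

(iii) *For nonrandom $u,v$,*

$$\dot L_n(\xi_0)[v]=O_p(n^{-1/2}\|v\|),\qquad\langle u,v\rangle_{n,\xi_0}-\langle u,v\rangle=O_p(n^{-1/2}\|u\|_\infty\|v\|).$$

*Over $v\in\mathcal U_N$ with $\|v\|\le1$, the suprema of the two left sides are $O_p(\sqrt{N/n})$ and $O_p(\sqrt{N/n}\,\|u\|)$.*

(iv) *Let $f_N\in z+\mathcal S_N^p$ be centered, with $\langle f_N,g\rangle=0$ for all $g\in\mathcal S_N$. Then $\|f_N\|_\infty\le C$. With $f_*$ centered, $\|f_N-f_*\|\le CN^{-b}$.*

*Proof.* (i) Given $T=t$ and $\Delta=1$, the covariates have a density relative to their marginal law that is bounded above and below. This gives the first claim. The second follows from $\langle u,u\rangle\ge\theta^\top I(\theta_0)\theta$. Consequently, $\|u\|_\infty^2\le CN\|u\|^2$ on $\mathcal U_N$.

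We now use the matrix Chernoff inequality (Tropp (2012)). Consider $n$ i.i.d. positive semidefinite $d\times d$ matrices with identity mean and norm at most $K$. Their average has its spectrum in $[1/2,2]$, except with probability $2de^{-cn/K}$. Taking $d,K=O(N)$ gives the two empirical norm equivalences.

Let $\Omega_n$ be the event that at least $\delta n/2$ subjects have $T=\tau$. It has high probability. On $\Omega_n$, the normalized risk set weights lie between $c1(T_j=\tau)/n$ and $C/n$. The form $\langle u,v\rangle_{n,\xi}$ is $n^{-1}$ times the sum, over failures, of the covariances under these weights. Since $\mathbb P_n\Delta\ge c$ with high probability, the last equivalence follows.

(ii) Use the same weight bound and the Cauchy–Schwarz inequality. The derivative of each covariance with respect to $\xi$ is a third central moment, which gives the second inequality.

(iii) The score is a martingale integral with variance at most $C\|v\|^2/n$. Put $\Theta_t=1(T\ge t)e^{\xi_0}$. The compensator of $\langle u,v\rangle_{n,\xi_0}$ is

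$$\int_0^\tau\Big\{\mathbb P_n(\Theta_tuv)-\frac{\mathbb P_n(\Theta_tu)\,\mathbb P_n(\Theta_tv)}{\mathbb P_n\Theta_t}\Big\}\lambda_0(t)\,dt.$$

Replacing $\mathbb P_n$ by $\mathbb P$ gives $\langle u,v\rangle$. Stop the martingale part when fewer than $\delta n/2$ subjects remain at risk. Its variance is then at most $Cn^{-1}\mathbb E(\|u\|_n^2\|v\|_n^2)$. Expanding the empirical means about their expectations yields

$$\mathbb E\big[\{\langle u,v\rangle_{n,\xi_0}-\langle u,v\rangle\}^2;\Omega_n\big]\le\frac Cn\big(\|uv\|^2+\|u\|^2\|v\|^2\big).$$

For the suprema, sum these bounds over an orthonormal basis $(v_l)$ of $\mathcal U_N$, and use $\sum_lv_l^2\le CN$.

(iv) The function $z-f_N$ is the projection of $g_*$ onto $\mathcal S_N^p$ in the form $\langle\cdot,\cdot\rangle$. Part (i) and polynomial approximation give the $L^2$ bound. The function $h_N(t)=\mathbb E(f_N\mid T=t,\Delta=1)$ is bounded by $C\|f_N\|\le C$. The defining equations read $\mathbb E[\Delta\{f_N-h_N(T)\}g(X)]=0$. Thus $z-f_N$ is a cubewise polynomial least squares fit to the bounded response $Z-h_N(T)$. Its weight function is bounded above and below, so the fit is bounded. ∎

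## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* **86** 1095–1122.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. *J. Phys. A* **50** 375001.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50** 30–40.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

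Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.* **27** 1536–1563.

Huang, J. Z., Kooperberg, C., Stone, C. J. and Truong, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28** 961–999.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

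Sasieni, P. (1992). Information bounds for the conditional hazard ratio in a nested family of regression models. *J. Roy. Statist. Soc. Ser. B* **54** 617–635.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** 1875–1897.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Yan, S., Chen, Z. and Yao, F. (2025). Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089.

Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* **50** 1348–1375.
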